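# Optimally Resource-Competitive Dictionaries in Rapidly Growing and Shrinking Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication a peer-to-peer dictionary needs under near-linear oblivious churn, and we show that it does not need a stable network size. In each round, which consists of two message steps, an oblivious adversary may add a $10^{-3}$ fraction of new nodes and remove a $\gamma$ fraction of the nodes without warning. Here $1/\mathrm{polylog}(N)\le\gamma\le10^{-3}$, and the size may range between $\mathrm{polylog}(N)$ and a known bound $N$.

With high probability, for $\mathrm{poly}(N)$ rounds, our protocol answers membership queries in $O(\log N/\log\log N)$ rounds using polylogarithmic bandwidth and memory. Each node may issue one query per round, and each key may be queried polylogarithmically often per round. The expected communication is $O(\log N/\log(1/\gamma))$ words per join, departure or query. When node addresses can be learned only by receiving them, we prove a matching lower bound, even at stable size. At the churn rate $n/\log n$ studied by Augustine, Cruciani and Gillani, the optimal ratio of words to churn is therefore $\Theta(\log n/\log\log n)$.

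The main new ingredient is a join rule that takes one round and involves no lookup or sampling. The newcomer and its contact each take a single random step in a de Bruijn graph. We prove that the resulting positions satisfy Chernoff bounds however the adversary decides who introduces whom.

## 1 Introduction

A peer-to-peer (P2P) network must keep its data searchable while its members are continually replaced, a process called *churn*. Several overlays are known to survive adversarial churn that is almost linear in the network size per round [2, 3, 4, 7, 9]. They do so by constantly resampling or rebuilding their structure, and they pay for this even when nobody joins or leaves.

Augustine, Cruciani and Gillani [1] asked for more. They call a protocol *dynamically resource competitive* if its work in every time interval is at most $\beta$ times the recent churn. They maintain a skip list that answers membership queries in $O(\log n)$ rounds under churn $O(n/\log n)$ per round, with $\beta=\mathrm{polylog}(n)$. Two questions follow.

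**What does churn really cost?** The ratio in [1] is an unspecified polylogarithm, and no lower bound is given.

**Is a stable size necessary?** The structure in [1] sits on a butterfly of committees whose dimension fits $n$. Changing the size by a constant factor calls for a network-wide agreement and an $O(\log n)$-round reshaping. If instead a constant fraction of the members recruit a newcomer in each round, the size changes polynomially during that time.

We answer both questions for the membership problem of [1], with a single protocol.

### 1.1 Model: Dynamic Networks with Churn

Fix a constant $d\ge1$. Let $N$ be large, $\lambda=\lceil\log N\rceil$, $\varepsilon=10^{-3}$ and $\lambda^{-d}\le\gamma\le\varepsilon$. Logarithms are binary. The nodes know $N$ and $\gamma$.

**Churn.** Let $V_t$ be the set of nodes in round $t$, and let $n_t=|V_t|$. At the start of round $t$, at most $\gamma n_{t-1}$ nodes leave forever and at most $\varepsilon n_{t-1}$ nodes join. Each newcomer is connected to a *contact* in $V_{t-1}\cap V_t$, and the newcomers of one round have distinct contacts. We require only $n_{\min}\le n_t\le N$, where $n_{\min}=\mathrm{polylog}(N)$ is fixed in Section 2. As in [1], the initial nodes form a path, and there is a *bootstrap phase* of $O(\log N)$ rounds without churn or queries.

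**Communication.** A node can send to any node whose ID it knows. A newcomer and its contact know each other, as do neighbors on the initial path. All other IDs are learned only by receiving them. A *word* has $O(\log N)$ bits and holds at most one ID. The sender's ID counts as one word of each message. Messages to departed nodes are lost.

After the churn, a round has two synchronous message steps. An invitation in Step 1 and an acceptance in Step 2 create an edge, and one message deletes it. When a node leaves, the other endpoints of its edges notice at the start of the round.

Some such handshake is unavoidable. With one step per round, a chain of newcomers disconnects any overlay [9, Lemma 4]. Spartan [4], the overlay underlying [1], also has two steps per round. It reserves the second for replies, whereas we let both steps address any known node.

### 1.2 Problem Statement

Every node holds one *key* of $O(\log N)$ bits. Keys are distinct and cannot be used as addresses. A node may issue a *query* for any key $x$. A query issued in round $t$ must be answered by round $t+Q$, unless its source leaves. As in [1]:

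- the answer must be "yes" if a node with key $x$ is present throughout $[t,t+Q]$;
- the answer must be "no" if no such node is present at any time in $[t,t+Q]$.

In each round, each node issues at most one query and each key is queried at most $\lambda^d$ times.

The adversary is *oblivious*. It fixes the entire *schedule* of joins, contacts, departures, keys and queries before any random choice is made.

Let $W(t_s,t_e)$ be the number of words sent in rounds $t_s,\dots,t_e$. Up to a constant factor, this also bounds the number of messages plus edges, which is the measure used in [1]. Let $C(t_s,t_e)$ be the number of joins, departures and queries in those rounds.

**Definition (Dynamic resource competitiveness, after [1]).** A protocol is *$(\alpha,\beta)$-competitive* if $W(t_s,t_e)=O(\beta\, C(t_s-\alpha,t_e))$ for all $t_s\le t_e$ after the bootstrap phase.

### 1.3 Our Contributions

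#### Main Result

**Theorem 1 (Main Theorem).** In the model above, there is a protocol with the following property. For every schedule of $N^d$ rounds there is an event $\mathcal G$, of probability at least $1-N^{-d}$, such that:

1. On $\mathcal G$, all queries are answered correctly with $Q=O(\log N/\log\log N)$, and a positive answer names the holder of the key. In each round, every node stores, sends and receives $\mathrm{polylog}(N)$ words.
2. On $\mathcal G$, the protocol is $(\alpha,\mathrm{polylog}(N))$-competitive with $\alpha=O(\log N/\log\log N)$.
3. For all $t_s\le t_e$ after the bootstrap phase,
$$\mathbb E\big[W(t_s,t_e)\,\mathbf 1_{\mathcal G}\big]=O\!\left(\frac{\log N}{\log(1/\gamma)}\right)\cdot C(t_s-\alpha,t_e).$$

**Theorem 2 (Lower Bound).** In the same model, restrict attention to schedules with $n_t=N$ for all $t$. Consider a protocol, with any bandwidth, memory and query time $Q$, that answers all queries of each such schedule correctly with probability at least $1-1/N$. Suppose that $j$ nodes join in a round $t<N^d-Q$ of such a schedule. Then every event $\mathcal G$ of probability at least $1/2$ satisfies
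$$\mathbb E\big[W(t,t)\,\mathbf 1_{\mathcal G}\big]=\Omega\!\left(\frac{\log N}{\log(1/\gamma)}\right)\cdot j.$$

At stable size and without queries, joins make up half of $C$. So the optimal expected competitive ratio is $\Theta(\log N/\log(1/\gamma))$ throughout our range of $\gamma$.

| | [1] | This paper |
|---|---|---|
| Size | stable, with $O(\log n)$-round resizing | anywhere in $[\mathrm{polylog}(N),N]$ |
| Joins per round | $O(n/\log n)$ | $\varepsilon n$ |
| Departures per round | $O(n/\log n)$ | $\gamma n$, up to $\varepsilon n$ |
| Query time | $O(\log n)$ | $O(\log N/\log\log N)$ |
| Competitive ratio | $\mathrm{polylog}(n)$ | $\Theta(\log N/\log(1/\gamma))$ in expectation |
| Keys kept sorted | yes | no |

For constant $\gamma$, the network may grow from polylogarithmic size to $N$ and collapse again within $O(\log N)$ rounds, while every query is answered. Our structure is a hash table, so it does not support predecessor or range queries.

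#### High-level Overview and Technical Contributions

**Token splitting.** Overlays usually place a newcomer at an independent random position, found by routing or by a random walk. We give up independence. Every node holds a *token*, which is a point of $[0,1)$. When a node with token $y$ introduces a newcomer, the newcomer settles at $y$. The two then receive the tokens $(a+y)/4$ and $(a'+y)/4$, for random digits $a,a'$.

The adversary controls the family tree of the tokens. For example, it can make the whole network descend from one recent node. However, a token has at most $2^j$ descendants in generation $j$, and each of them is spread over $4^j$ positions. We show that this gap yields a Chernoff bound for every tree, every set of tokens and every interval. Since the bound holds at all scales, the rule needs no estimate of the size, and there is no dimension to change.

**A sparse backbone.** A random $1/\mathrm{polylog}(N)$ fraction of the nodes are *hosts*. Each host knows the hosts near itself and near its de Bruijn images. Repairing these lists costs polylogarithmically many words per host, which is only $O(1)$ per node in expectation.

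**Small committees.** Each token and each key is stored by a committee of $\Theta(\log N/\log(1/\gamma))$ nearby hosts. The members work out the committee and its leader from their lists, with no election. They also notice within a round when the owner leaves, so no stale data accumulates during a collapse.

**Cheap routes.** An insertion or query first tries a route with little redundancy. A reliable but more expensive route is used only if the first one fails.

## 2 Solution Architecture

Let $c$ be a large integer constant depending on $d$. Set
$$k=\Big\lceil\frac{c\lambda}{\log(1/\gamma)}\Big\rceil,\qquad K=\Big\lceil\frac{c\lambda}{\gamma}\Big\rceil,\qquad D=\lambda^2K^3,\qquad n_{\min}=D^2,$$
$$\ell=\lceil\log_4\lambda\rceil,\qquad L=\lceil\lambda/\ell\rceil,\qquad r=\Big\lceil\frac{4\log L}{\log(1/\gamma)}\Big\rceil .$$
We have $L=\Theta(\lambda/\log\lambda)$ and $\log(1/\gamma)\le d\log\lambda$, so $rL=O(k)$. "With high probability" (w.h.p.) means with probability at least $1-N^{-d-1}$. Our union bounds have $N^{O(d)}$ terms, with an exponent independent of $c$.

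A *point* is a number in $[0,1)$ with $b=\ell L$ digits in base 4. There are between $N^2$ and $N^3$ points. For a digit string $w$, let $f_w(p)$ be the point obtained by writing $w$ in front of the digits of $p$ and keeping the first $b$ digits. Then $|f_w(p)-f_w(q)|\le|p-q|$. Let $\Sigma$ be the set of digit strings of length $0$, $1$ or $\ell$, so that $|\Sigma|=O(\lambda)$. We write $\emptyset$ for the empty string and $B(p,s)$ for $[p-s,p+s]\cap[0,1)$.

The protocol makes four independent kinds of random choice.

- **Tokens and sites.** Each node has a current *token* and a permanent *site*, both of which are points (Section 2.1).
- **Hosts.** Each node is a *host* independently with probability $1/D$. Let $H_t$ be the set of hosts in $V_t$. In geometric statements we identify a host with its site.
- **Priorities.** Each host has an independent uniform *priority* in $[0,1)$, of which $c\lambda$ bits are stored.
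- **Hashing.** A $c\lambda$-wise independent function $h$ maps keys to uniform points. It takes $O(\lambda)$ words, and only hosts store it.

Since the schedule is fixed, we may regard all of these as drawn in advance.

Until Section 2.7, we assume that $V_0$ starts in the state prescribed by the invariants below, with its keys already inserted. We put $V_t=V_0$ for $t<0$, and we freeze $V_t$ after the last round.

### 2.1 Token Splitting

The sites and tokens of $V_0$ are independent uniform points. Suppose that $v$ joins through a contact $u$ whose token is $y$. Then $y$ becomes the site of $v$, and the token is replaced by two *children*: $f_a(y)$ for $u$ and $f_{a'}(y)$ for $v$. The digits $a,a'$ are fresh and uniform.

The tokens form a forest whose shape depends only on the schedule. We add the sites of $V_0$ as isolated vertices. Distinct nodes then take their sites from distinct vertices.

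**Lemma 3 (Splitting lemma).** Consider a finite rooted forest in which every vertex has at most two children. Give the roots independent uniform positions in $[0,1)$. Give each child of a vertex at $x$ the position $(a+x)/4$, with a fresh uniform $a\in\{0,1,2,3\}$.

Fix a set $S$ of vertices and a half-open interval $J\subseteq[0,1)$. Let $X$ be the number of vertices of $S$ positioned in $J$, and let $\mu=|S||J|$. For all $\mu'\ge\mu$ and $0<\delta\le1$,
$$\Pr\big[|X-\mu|\ge\delta\mu'\big]\le2\exp(-\delta^2\mu'/192).$$

*Proof.* Let $g_j(x)$ be the probability that a vertex $j$ generations below a vertex at $x$ lies in $J$. Then
$$g_0=\mathbf 1_J,\qquad g_{j+1}(x)=\mathbb E_a\, g_j\big((a+x)/4\big),\qquad \int_0^1g_j=|J|.$$
Such a descendant is uniform on $\{(i+x)/4^j:0\le i<4^j\}$. The interval $J$ contains $\lfloor4^j|J|\rfloor$ of these numbers, or one more. Hence
$$g_j(x)=4^{-j}\lfloor4^j|J|\rfloor+e_j(x),\qquad e_j(x)\in\{0,4^{-j}\},\qquad e_j\le g_j .$$

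Fix $\theta$ with $|\theta|\le1/48$. Define $\theta_0=\theta$ and $\theta_{j+1}=\theta_j+12\theta^2(3/4)^j$. Then $\theta\le\theta_j\le\theta+48\theta^2$, so $|\theta_j|\le2|\theta|$.

For a vertex $u$, let $S_u$ be the part of $S$ in the subtree of $u$, and let $X_u$ be its contribution to $X$. Write $j(v)$ for the depth of $v$ below $u$, and put
$$\Phi_u(x)=\sum_{v\in S_u}\theta_{j(v)}\,g_{j(v)}(x).$$
We claim that every random $\xi\in[0,1)$ satisfies
$$\mathbb E\,e^{\Phi_u(\xi)}\le\exp\Big(\sum_{v\in S_u}\theta_{j(v)+1}\,\mathbb E\,g_{j(v)}(\xi)\Big).\tag{1}$$

The variable $\Phi_u(\xi)$ is a constant plus $Z=\sum_v\theta_{j(v)}e_{j(v)}(\xi)$. At most $2^j$ vertices have depth $j$, so $|Z|\le2|\theta|\sum_j2^j4^{-j}\le1$. By the Cauchy–Schwarz inequality,
$$Z^2\le4\theta^2\Big(\sum_v3^{-j(v)}\Big)\Big(\sum_v3^{j(v)}e_{j(v)}(\xi)^2\Big)\le12\theta^2\sum_v(3/4)^{j(v)}g_{j(v)}(\xi).$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb E\,e^{\Phi_u(\xi)}\le\exp(\mathbb E\,\Phi_u(\xi)+\mathbb E\,Z^2)$. This gives (1).

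Next we show, from the leaves upward, that
$$\mathbb E\big[e^{\theta X_u}\mid u\text{ is at }x\big]\le e^{\Phi_u(x)}.$$
If $u\in S$, then $u$ itself contributes the factor $e^{\theta_0g_0(x)}$. Given $x$, the subtrees of the children are independent. For each child, apply the induction hypothesis and then (1) with $\xi=(a+x)/4$. Each term $\theta_jg_j$ becomes $\theta_{j+1}g_{j+1}(x)$, which is its term in $\Phi_u(x)$.

Finally, apply (1) at each root with $\xi$ uniform, and multiply over the trees. This gives
$$\mathbb E\,e^{\theta X}\le\exp\big((\theta+48\theta^2)\mu\big).$$
Markov's inequality with $\theta=\pm\delta/96$ bounds both tails. ∎

Our tokens are the $b$-digit truncations of these positions. The lemma therefore applies to them for *grid intervals*, meaning intervals $[p,q)$ whose endpoints are multiples of $4^{-b}$. Every interval contains the same points as a grid interval whose length differs by at most $N^{-2}$.

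### 2.2 Hosts and Committees

Put $\rho_t=KD/n_t$, the length of an interval that holds $K$ hosts on average. Note that $1/N\le\rho_t\le K/D$, and that $\rho_s/\rho_t\in[0.99,1.01]$ for $|s-t|\le5$. Define
$$\mathrm{Core}_t=H_{t-5}\cap H_{t+2},\qquad \mathrm{Hull}_t=H_{t-5}\cup\dots\cup H_{t+2}.$$

**Lemma 4.** W.h.p., the following hold for every $t$ and every interval $J\subseteq[0,1)$ of length $\sigma\rho_t$ with $\sigma\ge1$.

- **(R1)** $J$ contains at least $0.9\sigma K$ hosts of $\mathrm{Core}_t$ and at most $1.1\sigma K$ hosts of $\mathrm{Hull}_t$.
- **(R2)** $J$ contains at most $3\gamma\sigma K$ hosts that leave in round $t+1$ or $t+2$.
- **(R3)** $J$ contains $O(\sigma DK)$ tokens held at the end of round $t-1$ or $t$, and $O(\sigma DK)$ hash values of keys of $V_{t-1}$.

*Proof.* The set $V_{t-5}\cap V_{t+2}$ has at least $0.99n_t$ nodes, and $V_{t-5}\cup\dots\cup V_{t+2}$ has at most $1.01n_t$. At most $2.01\gamma n_t$ nodes leave in rounds $t+1$ and $t+2$.

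Write $m=n_t/D\ge K$. By the ordinary Chernoff bound (Appendix A), these three sets contain respectively at least $0.98m$, at most $1.02m$ and at most $2.1\gamma m$ hosts, except with probability $e^{-\Omega(\gamma K)}$.

Condition on the choice of hosts, and note that $m|J|=\sigma K$. Apply Lemma 3 with $\delta=0.05$, taking $\mu'=1.02\sigma K$ for (R1) and $\mu'=2.1\gamma\sigma K$ for (R2). Each bound fails with probability $e^{-\Omega(\gamma K)}=N^{-\Omega(c)}$. The constants leave room for rounding $J$ to a grid interval.

The counts in (R3) have mean $O(\sigma DK)$. Use Lemma 3 for the tokens and Lemma 13 for the keys. A union bound over rounds and grid intervals completes the proof. ∎

From now on, assume (R1)–(R3). These events do not involve the priorities.

Order the hosts by site, breaking ties by ID. For a set $S$ of hosts, let $\mathrm{Near}_j(S,p)$ consist of the last $j$ members with site less than $p$ and the first $j$ members with site at least $p$. If a side has fewer than $j$ members, take them all. Two facts are immediate.

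- **(N1)** If $\mathrm{Near}_j(S,p)\subseteq S'\subseteq S$, then $\mathrm{Near}_j(S',p)=\mathrm{Near}_j(S,p)$.
- **(N2)** Removing $z$ from $S$ changes $\mathrm{Near}_j(S,p)$ by at most two elements, and only if $z$ belongs to it.

Call $S$ *$t$-regular* if $\mathrm{Core}_t\subseteq S\subseteq\mathrm{Hull}_t$. For such a set, applying (R1) on each side of $p$ gives
$$\mathrm{Near}_K(S,p)\subseteq B(p,1.2\rho_t),\qquad S\cap B(p,18\rho_t)\subseteq\mathrm{Near}_{20K}(S,p)\subseteq B(p,24\rho_t).\tag{2}$$

Let $A_t=H_{t-1}\cap H_t$ be the hosts that are not new in round $t$. Let $M_t=H_{t-3}\cap H_t$ be the *mature* hosts. The sets $A_{t-3},\dots,A_t$ and $M_{t-2},M_{t-1},M_t$ are all $t$-regular.

The *window* of a point $p$ is $U_t(p)=\mathrm{Near}_K(M_t,p)$. It has between $K$ and $2K$ members. The *committee* $\mathrm{Com}_t(p)$ consists of the $k$ members of the window with the lowest priorities.

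**Lemma 5.**

(a) At most a $\sqrt\gamma$ fraction of $U_t(p)$ leaves in rounds $t+1$ and $t+2$.

(b) W.h.p. the following holds. **(R4)** The stored priorities are distinct, and $\mathrm{Com}_t(p)\cap V_{t+1}\neq\emptyset$ for all $t$ and $p$.

(c) Let $\Delta=|U_t(p)\,\triangle\,U_{t-1}(p)|$. Then $|\mathrm{Com}_t(p)\,\triangle\,\mathrm{Com}_{t-1}(p)|$ is at most $2\Delta$, and its expectation over the priorities is at most $2k\Delta/K$.

*Proof.* (a) By (2), the window lies in an interval of length $2.4\rho_t$. By (R2), the fraction that leaves is at most $7.2\gamma\le\sqrt\gamma$.

(b) The committee is a uniform $k$-subset of the window. All its members leave with probability at most $\gamma^{k/2}\le N^{-c/2}$. Two stored priorities coincide with probability at most $N^{-c}$. Take a union bound.

(c) Let $I$ be the intersection of the two windows. Suppose the two committees have $x$ and $y$ members outside $I$. Their remaining members are initial segments of $I$ in priority order, of sizes $k-x$ and $k-y$. So the symmetric difference has size $x+y+|x-y|\le2(x+y)\le2\Delta$. Each member of a window is in its committee with probability at most $k/K$, so $\mathbb E[x+y]\le k\Delta/K$. ∎

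From now on, assume (R4) as well.

### 2.3 The Backbone

For each $w\in\Sigma$, a host $z$ keeps a *table* of hosts, with their IDs, sites and priorities. Write $T_t(z,w)$ for this table at the end of round $t$.

**Invariant I (round $t$).** If $z\in A_t$, then $T_t(z,w)=\mathrm{Near}_{20K}(A_t,f_w(z))$. If $z$ is a new host, then $T_t(z,w)=\mathrm{Near}_{20K}(A_{t-1},q)$ for some point $q$ with $|q-f_w(z)|\le1.2\rho_t$.

We prove this invariant together with Invariant II of Section 2.4, by induction on $t$. In Lemmas 6, 7 and 9 we assume both invariants for all rounds before $t$.

> **Algorithm 1: Backbone maintenance in round $t$.**
>
> **Step 1.** For each $w$, every $z\in A_t$ *subscribes* to all hosts in $T_{t-1}(z,w)$.
>
> **Step 2.** Every host $g$ sends its subscribers its *report*, the set $\{z\in A_t: g\in T_{t-1}(z,\emptyset)\}$.
>
> **Update.** Let $S$ be the union of the reports from $T_{t-1}(z,w)$. Host $z$ sets $T_t(z,w)=\mathrm{Near}_{20K}(S,f_w(z))$.

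The algorithm is run lazily. A subscription is an edge, and it persists until it is cancelled or an endpoint leaves. In Step 1, a host sends only the invitations and cancellations that reflect changes in its tables. In Step 2, a report is sent only if it has changed or the subscription is new. Otherwise the subscriber reuses its stored copy. This produces the same tables. An edge that serves several purposes is kept until all of them end.

**Lemma 6.** Invariant I holds in round $t$ for every $z\in A_t$.

*Proof.* By Invariant I for round $t-1$ and (2), every $z\in H_{t-1}$ satisfies
$$\mathrm{Core}_t\cap B(f_w(z),16\rho_t)\subseteq T_{t-1}(z,w)\subseteq B(f_w(z),26\rho_t).\tag{3}$$

Let $z\in A_t$ and $z'\in\mathrm{Near}_{20K}(A_t,f_w(z))$. By (2), $|z'-f_w(z)|\le24\rho_t$. By (R1), some $g\in\mathrm{Core}_t$ lies within $\rho_t$ of the midpoint of $z'$ and $f_w(z)$, and hence within $13\rho_t$ of both.

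By (3), $g$ belongs to both $T_{t-1}(z',\emptyset)$ and $T_{t-1}(z,w)$. Since $g$ is present, it reports $z'$ to $z$. All reports are subsets of $A_t$, so (N1) completes the proof. ∎

**Lemma 7 (Local lookup).** At the start of round $t$, every $z\in M_t$ knows which hosts within distance $18\rho_t$ of it belong to $M_t$. For every $w\in\Sigma$ and every point $p$ with $|p-z|\le2\rho_t$, it can compute $U_t(f_w(p))$ and $\mathrm{Com}_t(f_w(p))$.

*Proof.* Since $z\in A_{t-2}$, we have $T_{t-2}(z,w)=\mathrm{Near}_{20K}(A_{t-2},f_w(z))$. In round $t-1$, host $z$ made or kept an edge to every member of this table that was still present. It therefore knows $S'=T_{t-2}(z,w)\cap V_t$ at the start of round $t$.

Since $A_{t-2}\cap V_t=M_t$, (2) gives
$$M_t\cap B(f_w(z),18\rho_t)\subseteq S'\subseteq M_t.$$
Taking $w=\emptyset$ proves the first claim. For the second, $U_t(f_w(p))\subseteq B(f_w(z),3.2\rho_t)$, so by (N1) this window equals $\mathrm{Near}_K(S',f_w(p))$. ∎

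No node needs to know $\rho_t$ or $n_t$ for these computations.

A *host event* is the join or departure of a host.

**Lemma 8.** Suppose Invariant I holds in all rounds. Then the number of words sent by Algorithm 1 in round $t$ is $O(D)$ times the number of host events in rounds $t-2,t-1,t$. Each host sends and receives $\mathrm{polylog}(N)$ words.

*Proof.* An interval of length $O(\rho_t)$ has a preimage of length $O(\lambda\rho_t)$ under each $f_w$ with $w\in\Sigma$. By (R1), it therefore contains $f_w(z)$ for $O(\lambda^2K)$ pairs $(z,w)$. By (3), a host has $O(\lambda^2K)$ subscriptions, and its report has $O(K)$ words. A host also holds only $O(\lambda K)$ table entries. This proves the second claim.

Call a host *active* if it joins or leaves in rounds $t-2,t-1,t$. An inactive $z\in A_{t-1}\cup A_t$ belongs to all of $A_{t-2},A_{t-1},A_t$. By Invariant I, (2) and (N1), it has $T_{t-1}(z,w)=T_{t-2}(z,w)$ unless an active host lies within $24\rho_t$ of $f_w(z)$.

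Each active host thus accounts for $O(\lambda^2K)$ changed tables, including its own. A changed table causes $O(K)$ invitations and cancellations, each with a reply of $O(K)$ words at most. This totals $O(\lambda^2K^3)$ words.

If the report of $g$ changes, then some $z$ within $26\rho_t$ of $g$ is active or has changed its table for $\emptyset$. So $g$ lies within $50\rho_t$ of an active host. Each active host therefore accounts for $O(K)$ changed reports. Sending them costs $O(K\cdot\lambda^2K\cdot K)$ words.

Both totals are $O(D)$. ∎

### 2.4 Records and Joins

A *record* consists of $O(1)$ words, which include an *owner* and a *location* $p$. It is *open* from its creation until its owner closes it or leaves.

**Invariant II (round $t$).** At the end of round $t$:

- Each open record at $p$ is stored by exactly the hosts of $\mathrm{Com}_t(p)$, and no other records are stored.
- The owner knows this committee. Each member either has an edge to the owner or received the record in round $t$.
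- Every node owns an open *token record* located at its token.

The *leader* of $p$ in round $t$ is the host of lowest priority in $\mathrm{Com}_{t-1}(p)\cap V_t$. It exists by (R4).

A host that knows $\mathrm{Com}_t(q)$ can *open* a record at $q$ in Step 2. It sends the record to the members, and it sends $q$ and the members' IDs to the owner.

> **Algorithm 2: Maintenance of a record at $p$ in round $t$.**
>
> **Step 1.** The owner invites the members that received the record in round $t-1$. It sends any requests, and any notice of closing, to all of $\mathrm{Com}_{t-1}(p)$.
>
> **Step 2.** The leader serves the requests. If the record has been closed or its owner has left, all members erase it and drop their edges to the owner. Otherwise:
>
> - The leader sends the record to $\mathrm{Com}_t(p)\setminus\mathrm{Com}_{t-1}(p)$.
> - The leader sends $\mathrm{Com}_t(p)\,\triangle\,\mathrm{Com}_{t-1}(p)$ to the owner.
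> - Members that stay in the committee accept pending invitations. The others erase the record and drop their edges to the owner.

> **Algorithm 3: Node $v$ joins in round $t$ through a contact $u$ with token $y$.**
>
> **Step 1.** Node $u$ draws $a$ and $a'$, and draws whether $v$ is a host. It sends these values and the ID of $v$ as a request on its token record, and closes that record.
>
> **Step 2.** The leader $z$ of $y$ opens token records at $f_a(y)$ for $u$ and at $f_{a'}(y)$ for $v$. If $v$ is a host, $z$ also sends it $y$, $h$ and the tables $T_{t-1}(z,w)$. Then $v$ draws its priority and sets $T_t(v,w)=T_{t-1}(z,w)$.

**Lemma 9.** Algorithms 2 and 3 can be executed in round $t$, and both invariants hold at its end.

*Proof.* Let $z\in\mathrm{Com}_{t-1}(p)\cap V_t$. Then $z\in M_{t-1}\cap M_t$, and by (2) it lies within $1.2\min(\rho_{t-1},\rho_t)$ of $p$. By Lemma 7 for round $t-1$, it can compute $\mathrm{Com}_{t-1}(p)$ from the lists it held in that round.

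All members of this committee lie within $2.4\rho_t$ of $z$, and a member is still present exactly when it belongs to $M_t$. By Lemma 7 for round $t$, host $z$ knows which members survive. All survivors therefore identify the same leader. Each of them can also compute $\mathrm{Com}_t(f_w(p))$ for every $w\in\Sigma$, including $\mathrm{Com}_t(p)$.

After Step 1, every survivor knows whether the owner is present. An older member learns this from its edge, and a member added in round $t-1$ learns it from the arrival or absence of an invitation. Every survivor also knows whether the record was closed. So the survivors act consistently in Step 2, and Invariant II follows.

Lemma 6 gives Invariant I on $A_t$. For a new host $v$ with site $y$, the leader $z$ lies in $A_{t-1}$, and $|f_w(z)-f_w(y)|\le1.2\rho_t$. So Invariant I holds for $v$ with $q=f_w(z)$. ∎

This completes the induction. Opening a record, inviting its first members, making a request and closing the record cost $O(k)$ words each. Beyond that, a record costs $O(1)$ words per change in its committee, paid in the round of the change and the next one.

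### 2.5 Insertions and Queries

Both operations open a record at $h(x)$, where $x$ is the key. Cut $h(x)$ into blocks $w_1,\dots,w_L$ of $\ell$ digits, from least to most significant. The *route* from a token $p_0$ is the sequence $p_i=f_{w_i}(p_{i-1})$. It ends at $p_L=h(x)$.

An operation that starts in round $s$ has two routes. Each begins at the token that the source holds at the start of the route's first round.

> **Algorithm 4: Opening a record at $h(x)$.**
>
> **Cheap route.** In round $s$, the source asks the leader of its token record for $h(x)$ and for $r$ independent uniform samples from $U_s(p_1)$. Then, for $i=1,\dots,L$:
>
> - In round $s+2i-1$, it invites the $r$ sampled hosts.
> - In round $s+2i$, it picks one that is still present. If $i<L$, it asks this host for $r$ samples from $U_{s+2i}(p_{i+1})$. If $i=L$, it asks the host to open the record at $p_L$. It then drops these edges.
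>
> If none of the sampled hosts is present, the route *fails*.
>
> **Safe route.** This route is used only after a failure. For $i=1,\dots,L$, in round $s+2L+i$, the source asks the leader of its record at $p_{i-1}$ to open a record at $p_i$. If $i>1$, it also closes the record at $p_{i-1}$.

An operation stops if its source leaves.

**Insertion.** A node that joins in round $t$ starts Algorithm 4 in round $t+1$. The final record contains its key and stays open. We call this record its *entry*. When the node leaves, Algorithm 2 erases the entry.

**Query.** A query issued in round $t$ starts Algorithm 4 in round $t+3L+2$. One round after its final record is opened, the source closes that record. In the same step it asks the leader whether it stores an entry for $x$ whose owner is present. The leader's reply is the answer.

**Lemma 10.** If the source stays, Algorithm 4 opens the record by round $s+3L$. An operation costs $O(kL)$ words, and $O(k)$ words in expectation over the samples. Every query is answered correctly with $Q=6L+3$.

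*Proof.* On the cheap route, the host asked in round $\tau=s+2i$ lies in $U_{\tau-2}(p_i)\cap V_\tau$. It therefore belongs to $M_\tau$, and by (2) it lies within $1.2\rho_\tau$ of $p_i$. By Lemma 7 it can serve the request. Leaders can serve their requests by Lemmas 7 and 9, so the safe route always succeeds.

By Lemma 5(a), a hop of the cheap route fails with probability at most $\gamma^{r/2}\le L^{-2}$. The whole route fails with probability at most $1/L$. It costs $O(k+rL)=O(k)$ words, and the safe route costs $O(kL)$. This gives both cost bounds.

Consider a query issued in round $t$. Its final record is opened in a round $\tau$ with $t+3L+2\le\tau\le t+6L+2$, and the answer arrives in round $\tau+1$.

Suppose the holder of $x$ is present throughout $[t,t+Q]$. Its entry was opened by round $t+3L+1$. By Invariant II, the entry is stored by all of $\mathrm{Com}_\tau(h(x))$, which includes the leader that answers. So the answer is "yes".

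Conversely, after Step 1 of round $\tau+1$ the leader knows whether the owner of any entry it stores is present. So it answers "yes" only if the holder of $x$ is present in that round. ∎

We next bound congestion. The *route points of round $t$* are the points of all routes, used or not, that begin in rounds $t-2L-1,\dots,t$ and whose source lies in $V_{t-1}$. They are counted with multiplicity.

**Lemma 11.** W.h.p. the following holds. **(R5)** For every $t$, every interval of length $3\rho_t$ contains $\mathrm{polylog}(N)$ route points of round $t$.

*Proof.* We argue without conditioning on (R1)–(R4). Fix $t$. The schedule determines when each route begins. So we can split the routes in advance into $O(L\lambda^d)$ classes such that, within a class, all routes begin in the same round and have distinct sources and distinct keys.

Fix a class. Its starting tokens are a fixed set of at most $n=n_{t-1}$ vertices of the forest. Apply Lemma 3 with $\delta=1$ and $\mu'=n|J'|+K$. Except with probability $N^{-\Omega(c)}$, every grid interval $J'$ contains at most $2n|J'|+K$ of these tokens. Condition on such an outcome.

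Fix an index $i$ and a grid interval $J$ of length at most $4\rho_t$, and put $q=4^{i\ell}$. We have $p_i=f_w(p_0)$, where $w$ consists of the last $i\ell$ digits of $h(x)$. The strings $w$ are uniform and $c\lambda$-wise independent across the class.

The $q$ preimages $f_w^{-1}(J)$ are grid intervals of total length $q|J|$, and at most $q|J|+2$ of them are nonempty. The expected number of routes in the class with $p_i\in J$ is therefore at most
$$\frac1q\Big(2nq|J|+K(q|J|+2)\Big)\le2n|J|+3K=O(DK).$$
By Lemma 13, the actual number is $O(DK)$, except with probability $N^{-c}$. Take a union bound, and sum over classes and indices. ∎

### 2.6 Workload

Let $\mathcal G$ be the event that (R1)–(R5) all hold. It has probability at least $1-N^{-d}$, and it does not depend on the samples drawn in Algorithm 4.

**Lemma 12.** On $\mathcal G$, every node stores, sends and receives $\mathrm{polylog}(N)$ words per round. Parts 2 and 3 of Theorem 1 hold with $\alpha=6L+4$.

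*Proof.* Lemma 8 bounds the load from the backbone. As an owner, a node has $O(L)$ operations in progress, and each uses $O(k)$ words per round.

A host $z$ acts for a location $p$ in round $t$ only if $z\in U_s(p)$ for some $s\in\{t-2,t-1,t\}$. In that case $|z-p|\le1.2\rho_t$. Every such location is a token, a hashed key or a route point counted in (R3) or (R5). So $z$ acts for polylogarithmically many locations, each at polylogarithmic cost.

Now fix an interval of rounds and write $C=C(t_s-\alpha,t_e)$. Let $X\le C$ be the number of host events in rounds $t_s-\alpha,\dots,t_e$. Hosts are chosen independently of the schedule, so $\mathbb E X\le C/D$. The work in the interval has three parts.

*Backbone.* By Lemma 8, this costs $O(DX)$ words on $\mathcal G$. The same bound covers the data handed to new hosts. Its expectation is $O(C)$.

*Joins and operations.* Each finishes within $\alpha$ rounds of the join or query that caused it. By Lemma 10, they cost $O(kLC)$ words on $\mathcal G$, and $O(kC)$ in expectation.

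*Committee changes.* Only token records and entries stay open long enough to change committee. Their locations are among the points counted in (R3).

The set $M_t$ arises from $M_{t-1}$ by adding hosts that joined in round $t-3$ and removing hosts that leave in round $t$. Make these changes one at a time. Every intermediate set is $t$-regular. By (N2) and (2), one change affects only the windows of points within $1.2\rho_t$ of that host, and it affects each by at most two elements.

By (R3), the sum of $|U_t(p)\,\triangle\,U_{t-1}(p)|$ over the counted points is therefore $O(DK)$ per host event. This sum does not involve the priorities. By Lemma 5(c), the committee changes cost $O(DKX)$ words. For any outcome of the hosts, tokens and $h$ that satisfies (R1)–(R3), their expected cost over the priorities is $O(DkX)$. Since $\mathbb EX\le C/D$, they contribute $O(kC)$ to $\mathbb E[W\mathbf 1_{\mathcal G}]$.

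Adding the three parts gives $W\le\mathrm{polylog}(N)\cdot C$ on $\mathcal G$, and $\mathbb E[W\mathbf 1_{\mathcal G}]=O(kC)$. ∎

### 2.7 Bootstrap

Since the protocol tolerates exponential growth, it can also build the initial structure.

By pointer jumping along the path, in $O(\log N)$ rounds every node learns its rank, the ID of the first node, and the nodes at distance $2^j$ in both directions, for all $j$. The first node collects the IDs and keys of the first $n_{\min}$ nodes. It makes their random choices and computes the state that the invariants prescribe for them, including entries, subscriptions and reports. It distributes this state, and those nodes form the required edges. This takes $O(1)$ rounds and $\mathrm{polylog}(N)$ words.

The remaining nodes enter by simulated joins. Suppose the first $m$ nodes have entered, and let $2^j$ be the largest power of two not exceeding $\varepsilon m$. In the next round, each node of rank $i\in(m,m+2^j]$ joins through the node of rank $i-2^j$. These contacts are distinct, and the number of members grows by a factor of at least $1+\varepsilon/2$ until everyone has entered. This takes $O(\log N)$ rounds. We then wait $\alpha$ more rounds, so that the resulting work finishes.

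**Proof of the Main Theorem (Theorem 1).** The simulated joins followed by the adversary's schedule form a legal oblivious schedule of $N^d+O(\log N)$ rounds. It starts in the state assumed at the beginning of this section. Lemmas 4, 5 and 11 bound the probability of $\mathcal G$. On $\mathcal G$, Lemma 9 maintains the invariants, and Lemma 10 gives correct answers with $Q=O(L)=O(\log N/\log\log N)$. Lemma 12 gives the bounds on load and work. ∎

## 3 A Matching Lower Bound

The proof adapts the isolation argument of Liben-Nowell, Balakrishnan and Karger [13] to a single round. Immediate detection of departures does not help a node whose acquaintances all leave at once.

*Proof of Theorem 2.* Put
$$k_0=\Big\lfloor\frac{\log N}{2\log(2/\gamma)}\Big\rfloor,\qquad g=\lfloor\gamma N\rfloor.$$
For a node $v$ that joins in round $t$, let $Y_v$ be the set of other nodes of $V_t$ that know $v$, or are known to $v$, at the end of round $t$. Let $\pi=\Pr[|Y_v|\le k_0]$. This probability depends only on the schedule up to round $t$.

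Continue the schedule at random as follows.

- In round $t+1$, remove a uniform $g$-subset of $V_t\setminus\{v\}$.
- Attach $g$ newcomers to distinct survivors other than $v$.
- Let a fair coin decide whether one of these newcomers holds a fixed unused key $x$.
- Let $v$ query $x$ in round $t+1$, and apply no further churn.

Suppose $|Y_v|\le k_0$. For large $N$, all of $Y_v$ is removed with probability at least
$$\Big(\frac{g-k_0}{N}\Big)^{k_0}\ge(\gamma/2)^{k_0}\ge N^{-1/2}.$$
In that case no other present node knows $v$, and $v$ knows no other present node. This never changes. The view of $v$ is then independent of the coin, so $v$ fails to answer correctly with probability at least $1/2$.

Every continuation is a legal schedule. Hence $\pi N^{-1/2}/2\le1/N$, which gives $\pi\le2N^{-1/2}$.

Each $u\in Y_v$ other than the contact of $v$ is witnessed by a word delivered in round $t$. That word carries the ID of one of $u,v$ to the other. A word has one recipient and at most one ID, so it witnesses at most two pairs $(v,u)$. Summing over the $j$ newcomers,
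$$W(t,t)\ge\tfrac12\sum_v(|Y_v|-1).$$
Therefore
$$\mathbb E\big[W(t,t)\mathbf 1_{\mathcal G}\big]\ge\frac{k_0}{2}\Big(\frac12-2N^{-1/2}\Big)j.\qquad∎$$

The bound concerns words. It does not by itself bound the number of messages when one message may carry many IDs.

## 4 Related Works

**Heavy adversarial churn.** The closest work is [1], which supplies the problem and the notion of competitiveness. Storage and search under churn $n/\mathrm{polylog}(n)$ per round were studied in [2], and expander maintenance in [3].

Spartan [4] tolerates the replacement of a constant fraction of the nodes every $\Theta(\log\log n)$ rounds. Götte, Ravindran Vijayalakshmi and Scheideler [9] tolerate this every $O(\log n)$ rounds. The main theorems of both keep the size within a constant factor. Drees, Gmyr and Scheideler [7] allow the node set to change very quickly, but they need $\Theta(\log\log n)$ rounds of notice before a departure. These three protocols withstand adversaries that observe the network with a delay, which ours does not. They rebuild continually, so they are not resource competitive.

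**Changing size.** Guerraoui, Huc and Kermarrec [10] maintain clusters in a Byzantine network whose size varies polynomially. Their analysis treats one join or departure at a time, at polylogarithmic cost.

**Maintenance cost.** Under stochastic churn, Liben-Nowell, Balakrishnan and Karger [13] show that a node needs $\Omega(\log n)$ notifications per half-life. Jacobs and Pandurangan [11] achieve $O(\log n)$ messages per join in a stochastic model with stable or gradually changing size. Our bounds hold for arbitrary oblivious schedules and give the dependence on the departure rate.

**Techniques.** Several of our components are known.

- Committees go back at least to Fiat and Saia [8].
- The maps $f_w$ and the routes they define come from de Bruijn overlays [12, 15].
- Exchanging neighbor lists is familiar from Chord [17], and source-driven routing from Kademlia [14].
- Selecting members by random priority follows rendezvous hashing [18].
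- Delegating work to a sparse set of peers is the usual super-peer idea.

The process in Lemma 3 is a tree-indexed Markov chain [5]. Bernstein-type inequalities are known for bifurcating chains summed over whole generations or complete trees [6]. We need a bound for arbitrary vertex sets and arbitrarily short intervals, and we prove it directly. We know of no earlier use of this process as a join rule.

## 5 Concluding remarks and discussion

Against an oblivious adversary, a membership dictionary needs neither a stable size nor independently sampled node positions. For $1/\mathrm{polylog}(N)\le\gamma\le10^{-3}$, its optimal expected cost is $\Theta(\log N/\log(1/\gamma))$ words per event. The departure rate alone determines this cost, and exponential growth changes it by at most a constant factor.

Three questions remain open. The first is whether predecessor and range queries can be supported while the size changes this quickly. Our query time shows that membership needs fewer than $\log n$ rounds, but it does not settle the conjecture in [1] on maintaining skip lists. The second is whether the optimal ratio can be achieved with high probability in every interval, rather than in expectation. The third is whether the formula persists for smaller $\gamma$. For $\gamma=N^{-\Omega(1)}$, it would give a constant cost per join.

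## Appendix A: Useful Mathematical Tools

We use the ordinary Chernoff bound in the following form. If $X$ is a sum of independent indicators, $\mathbb EX\le\mu'$ and $0<\delta\le1$, then
$$\Pr\big[|X-\mathbb EX|\ge\delta\mu'\big]\le2e^{-\delta^2\mu'/3}.$$

For the hash function we use a standard moment bound (see [16]).

**Lemma 13.** Let $X$ be a sum of $q$-wise independent indicators, and let $\mu'>0$ satisfy $\mathbb EX\le\mu'$. Then $\Pr[X\ge2\mu'+q]\le2^{-q}$.

*Proof.* The product $X(X-1)\cdots(X-q+1)$ counts ordered $q$-tuples of distinct indicators that all equal one. Its expectation is therefore at most $(\mu')^q$. When $X\ge2\mu'+q$, the product is at least $(2\mu')^q$. Markov's inequality gives the claim. ∎
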